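# The Cost of Estimating a Spectral Basis for Clustered Data in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral series estimators expand a conditional density in eigenfunctions that must themselves be learned from data. We determine how much data this takes when the covariates form strongly log-concave clusters in $\mathbb R^d$. Suppose that the eigenvalues of the weighted Laplacian associated with the clusters are at most $e^{-B}$. Up to logarithmic factors in the exponent, the necessary and sufficient sample size is $\exp(d/B)$ if the scores of the clusters grow at most linearly, and $\exp(\sqrt{d/B})$ if the clusters also have bounded condition number. Below the threshold, no procedure improves appreciably on one that ignores the covariates. This holds even if every observation is labeled, and although the eigengap is of order one. Above the threshold, unlabeled data suffice to learn the basis, and a conditional density that varies little within clusters can be estimated at the one-dimensional rate.

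## 1 Introduction

A conditional density $f(z|x)$ with many covariates can be simple when written in the right basis. Izbicki and Lee (2016) use a basis of eigenfunctions adapted to the distribution $P$ of the covariates. The structures they have in mind include manifolds as well as clusters separated by regions of low density. Their risk bounds contain a term for the cost of estimating the basis, which disappears with infinitely many unlabeled observations. They suggest that this term may be too pessimistic.

In fixed dimension, much is now known. Green et al. (2021) show that regression on estimated eigenvectors can attain minimax rates without unlabeled data. García Trillos et al. (2025) and Chaubet and Divol (2025) find minimax rates for the eigenfunctions themselves. For clustered data, Schiebinger et al. (2015) describe the spectral embedding, and Rigollet (2007) and Singh et al. (2008) analyze the value of unlabeled data. These works do not determine how the required sample size grows with $d$.

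In high dimensions, two cases are known to be easy. If $P$ is a *single* strongly log-concave cluster, Lipschitz regression functions can be learned to any fixed accuracy from polynomially many observations. This follows from Bizeul and Klartag (2025) and the approximation theorem in arXiv:2612.44755. If there are several such clusters with *well-separated means*, polynomially many observations suffice to find them (Kannan et al., 2008; Kothari and Steinhardt, 2017). Spectral methods, however, are meant for clusters that their means do not distinguish.

We ask two questions. (i) If $P$ consists of a few strongly log-concave clusters and the spectrum shows a clear gap, is the basis cheap to estimate? (ii) If not, what sample size is necessary and sufficient?

The answer to (i) is no, already for two clusters. The first nonzero eigenvalue can be smaller than every power of $d$ and the next one at least $1$, while every method needs $\exp(d^{1-o(1)})$ observations. With the basis known, a bounded number of labels would be enough. For (ii), we identify the exponent up to logarithmic factors for two classes of clusters, over the range from polynomially to exponentially small eigenvalues. To our knowledge, neither threshold was known.

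Both bounds draw on earlier ideas. The lower bound hides exponentially many independent perturbations in each block of coordinates, and adds up the separation over the blocks. Random convex constructions of a related kind appear in Nazarov (2003), Klivans et al. (2008) and Eldan (2011). The upper bound finds how much Gaussian noise the separation can survive, and then bounds the complexity of clusters at that noise level. It uses spectral comparison by contraction (Milman, 2018), transport along the heat flow (Kim and Milman, 2012), and iterated Poincaré inequalities (Kothari and Steinhardt, 2017).

Sec. 2 defines the estimator, Sec. 3 states the results, and Sec. 4 concludes. All proofs are in the appendix.

## 2 Methodology

We observe $n$ independent pairs $(Z_i,X_i)\in[0,1]\times\mathbb R^d$, with $d\ge2$, and $m$ further independent unlabeled covariates. All covariates have law $P$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor. Unless indicated otherwise, $\|\cdot\|$ is the norm of $L^2(P)$. We write $\gamma_s$ for the $N(0,sI_d)$ density and $p_s=p*\gamma_s$. The vector $G$ is standard normal and independent of everything else.

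**The spectral basis.** Let
$$\mathcal J(g)=\int|\nabla g|^2\,dP.$$
This is the quadratic form of the weighted Laplacian of $P$. Denote its min–max values by $0=\nu_0^2\le\nu_1^2\le\cdots$, and its orthonormal eigenfunctions by $\psi_0=1,\psi_1,\dots$. These form the limiting diffusion basis with normalization exponent $1/2$ (Coifman and Lafon, 2006). Izbicki and Lee weight the gradient by the squared density. We weight by $P$ because the loss is measured under $P$, and in high dimensions the two measures can be nearly singular.

**The clusters.** Fix $\kappa\ge3$. Let $\mathcal C_1$ be the set of densities $e^{-V}$, with $V:\mathbb R^d\to\mathbb R$, such that
$$V(x)-|x|^2/2\ \text{ is convex},\qquad |\nabla V(x)|\le\kappa(\sqrt d+|x|)\ \text{ a.e.}$$
Let $\mathcal C_2\subset\mathcal C_1$ be the well-conditioned subclass, in which $V\in C^2$ and $\nabla^2V\preceq\kappa I_d$.

**Estimating the basis.** Fix the number of clusters $K$, a noise level $s$ and a tolerance $\eta$. Let $\mathcal N\subset\mathcal C_1$ be a smallest set such that every $p\in\mathcal C_1$ has some $q\in\mathcal N$ with $\mathrm{TV}(p_s,q_s)\le\eta$. Each tuple $(q^1,\dots,q^K)\in\mathcal N^K$ defines a soft partition
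$$h_a(x)=\mathbb P\big(a\text{ is the first maximizer of }a'\mapsto q^{a'}_s(x+\sqrt s\,G)\big).\tag{1}$$
Let $\bar h$ and $\hat\Sigma_h$ be the empirical mean and covariance of $h=(h_1,\dots,h_{K-1})$ on the unlabeled sample. Among tuples with $\hat\Sigma_h\succeq I_{K-1}/(2d^2)$, choose one that minimizes the empirical mean of $|\nabla h|^2$. Set
$$\hat\psi_0=1,\qquad \hat\psi=(\hat\psi_1,\dots,\hat\psi_{K-1})=\hat\Sigma_h^{-1/2}(h-\bar h).\tag{2}$$
If no tuple is feasible, set $\hat\psi=0$.

**The series estimator.** Let $\phi_1=1$ and $\phi_i(z)=\sqrt2\cos(\pi(i-1)z)$ for $i\ge2$. Following Izbicki and Lee, define
$$\hat f(z|x)=\sum_{i=1}^I\sum_{j=0}^{K-1}\hat\beta_{i,j}\,\phi_i(z)\hat\psi_j(x),\qquad \hat\beta_{i,j}=\frac1n\sum_{l=1}^n\phi_i(Z_l)\hat\psi_j(X_l).\tag{3}$$

**Loss functions.** With $\psi=(\psi_1,\dots,\psi_{K-1})$, we use
$$L(\hat f,f)=\iint(\hat f-f)^2\,dP\,dz,\qquad D(\hat\psi,\psi)=\min_{O\text{ orthogonal}}\|\hat\psi-O\psi\|^2 .$$

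## 3 Theory

Throughout, $r\in\{1,2\}$ indexes the class of clusters. The positive constants $c,C$ depend only on $\kappa$ and may change from line to line. Put $f_i(x)=\int f(z|x)\phi_i(z)\,dz$.

**Assumption 1 (Clusters).** $P=\sum_{a=1}^K\pi_aP_a$, where $K\ge2$, $\pi_a\ge1/d$, and each $P_a$ has a density in $\mathcal C_r$.

**Assumption 2 (Separation).** $\nu_{K-1}^2\le e^{-B}$, where $\log d\le B\le d$.

**Assumption 3 (Smoothness in $z$).** $\sum_i i^{2\beta}\|f_i\|^2\le c_z$, where $\beta>1/2$.

**Assumption 4 (Smoothness in $x$).** $\sum_i\mathcal J(f_i)\le c_x$.

Assumption 1 implies $\nu_K^2\ge1$ (Lemma 2). The first $K$ eigenvalues are therefore followed by a gap of at least $1-e^{-B}$. We assume nothing about the distances between cluster means.

Our first result applies to arbitrary estimators.

**Theorem 1.** *Let $t_1=d/B$ and $t_2=\sqrt{d/(B\log d)}$. Take $K=2$, $c_z\ge1+4^{\beta-1}$ and $c_x\ge e^{-B}$. There are $c,C$ such that, if*
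$$1\le n+m\le d^{-2}\exp(c\,t_r),$$
*then all estimators $\tilde\psi$ and $\tilde f$ based on the two samples satisfy*
$$\sup\mathbb E\,D(\tilde\psi,\psi)\ge1-\frac C{\sqrt d},\qquad \sup\mathbb E\,L(\tilde f,f)\ge\frac14-\frac C{\sqrt d}.$$
*The suprema are over $(P,f)$ satisfying Assumptions 1–4, and we may require $\pi_1=\pi_2=1/2$.*

*For $r=2$, there is also a prior on such $P$ under which the joint law of the $n+m$ covariates is within $C/d$, in total variation, of that of an i.i.d. $N(0,I_d/2)$ sample.*

On the distributions used in the proof, the trivial estimators $\tilde\psi=0$ and $\tilde f=1$ have losses $1$ and at most $1/4$. So the data give essentially no help. The next result shows that the exponents are the right ones.

**Theorem 2.** *There are $A,c,C$, depending only on $\kappa$, with the following property. Let Assumptions 1–4 hold, and let $0<\delta\le1/2$ satisfy $B\ge C\log(d/\delta)$. Take $s=c(B/d)^{1/r}$ and $\eta=(\delta/d)^A$. If*
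$$\log m\ge C\,(d/B)^{1/r}\,\log^2(d/\delta)\,\log d,$$
*then, with probability at least $1-\delta$ over the unlabeled sample, the estimators (2) and (3) satisfy $D(\hat\psi,\psi)\le\delta$ and*
$$\mathbb E\big[L(\hat f,f)\mid\text{unlabeled sample}\big]\le\frac{32\,IK}{n}+\frac{c_z}{I^{2\beta}}+2c_x+18\,c_z\delta.\tag{4}$$

The first term of (4) is the variance, and the next two are approximation errors. All three also occur when the basis is known. The last term is the cost of estimating the basis.

**Corollary 1.** *Let $K=2$, and let $m_r^*$ be the least sample size for which some estimator has $\mathbb E D\le1/2$ under every $P$ satisfying Assumptions 1 and 2. For $d\ge C$ and $C\log d\le B\le d$,*
$$c\,\frac dB-2\log d\ \le\ \log m_1^*\ \le\ C\,\frac dB\,\log^3d,$$
$$c\sqrt{\frac d{B\log d}}-2\log d\ \le\ \log m_2^*\ \le\ C\sqrt{\frac dB}\,\log^3d .$$
*In particular, if $B=d^\alpha$ with $0<\alpha<1$, then $m_r^*=\exp\big(d^{(1-\alpha)/r+o(1)}\big)$.*

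**Example 1 (Supervised Learning).** Let $m=0$ and $B=\log^2d$. Both $\nu_1^2$ and $c_x=e^{-B}$ are then smaller than any power of $d$. Nevertheless, consistent estimation requires $n\ge\exp(cd/\log^2d)$. For clusters with condition number at most $3$, it requires $n\ge\exp(c\sqrt d/\log^{3/2}d)$.

**Example 2 (Semi-Supervised Learning).** Keep $B$ and $c_x$ as in Example 1. Let $K$ be fixed, and let $n$ grow at most polynomially in $d$. Take $\delta=1/n$, $I\asymp n^{1/(2\beta+1)}$, and $m$ as in Theorem 2. Then $L(\hat f,f)=O_P(n^{-2\beta/(2\beta+1)})$, which is the minimax rate for a univariate density without covariates.

Thus the exponential cost cannot be avoided, but it can be paid entirely with unlabeled observations.

## 4 Conclusions

In high dimensions, a large eigengap does not make the spectral basis learnable. For strongly log-concave clusters, the cost is governed by the ratio of $d$ to the logarithm of the inverse eigenvalue.

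Our results have three limitations. The exponents match only up to powers of $\log d$. The estimator (2) uses exhaustive search, so Theorem 2 concerns sample size and not computation. Finally, the upper bound uses strong log-concavity and the growth condition on $\nabla V$. We do not know whether the exponent $d/B$ suffices without them.

## Appendix

### A.1 Properties of Log-Concave Clusters

Call a density $e^{-V}$ *$\tau$-concentrated* if $V-|x|^2/(2\tau)$ is convex. We use two published facts.

1. A $\tau$-concentrated law is the image of $N(0,I_d)$ under a $\sqrt\tau$-Lipschitz map (Caffarelli, 2000). Hence it satisfies the Poincaré inequality $\operatorname{Var}g\le\tau\,\mathbb E|\nabla g|^2$. It also satisfies $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\tau\lambda^2/2}$ for all $1$-Lipschitz $F$.
2. If $p$ is $1$-concentrated, then $p_t$ is $(1+t)$-concentrated (Brascamp and Lieb, 1976).

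For $X\sim p\in\mathcal C_1$, let $\mathbb E_{t,y}$ denote expectation given $X+\sqrt t\,G=y$. This conditional law is $t$-concentrated.

**Lemma 1.** *Let $R_t(y)^2=(2+\kappa^2)d+|y|^2/(1+t)$. Then $\mathbb E_{t,y}|X|^2\le R_t(y)^2$. Moreover, $\mathbb E|X|^2\le(2+\kappa^2)d$, and $\mathbb Ee^{\lambda|X|^2}\le e^{C\lambda d}$ for $0\le\lambda\le1/8$.*

*Proof.* Strong convexity gives
$$x\cdot\nabla V(x)\ge|x|^2-\kappa\sqrt d\,|x|\ge(|x|^2-\kappa^2d)/2.$$
Integrating by parts,
$$d=\mathbb E_{t,y}\Big[X\cdot\Big(\nabla V(X)+\frac{X-y}t\Big)\Big]\ge\mathbb E_{t,y}\Big[\frac{|X|^2-\kappa^2d}2+\frac{|X|^2-|y|^2}{2t}\Big].$$
This proves the first claim. The same computation without the terms in $t$ proves the second. Concentration of $|X|$ then gives $\mathbb Ee^{|X|^2/8}\le e^{Cd}$, and Jensen's inequality covers smaller $\lambda$. ∎

The first part of the next lemma is known; see Koehler et al. (2024).

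**Lemma 2.** *Assumption 1 implies $\nu_K^2\ge1$. If Assumption 2 also holds, then for each $a$ there is a set $E_a$ such that $P_a(E_a^c)\le8de^{-B}$ and $P_{a'}(E_a)\le8de^{-B}$ for all $a'\ne a$.*

*Proof.* The Poincaré inequality gives
$$\|g\|^2-\sum_a\pi_a(\mathbb E_{P_a}g)^2=\sum_a\pi_a\operatorname{Var}_{P_a}g\le\mathcal J(g).$$
Thus $\mathcal J(g)\ge\|g\|^2$ on a subspace of codimension at most $K$, which proves the first claim.

On the span of $\psi_0,\dots,\psi_{K-1}$ we have $\mathcal J(g)\le e^{-B}\|g\|^2$, and hence $\|g\|^2\le2\sum_a\pi_a(\mathbb E_{P_a}g)^2$. The map from this span to the vector of cluster means is therefore a bijection onto $\mathbb R^K$. Choose $g$ with mean $1$ under $P_a$ and mean $0$ under the other clusters. Its variance under each cluster is at most $2de^{-B}$. Apply Chebyshev's inequality with $E_a=\{g>1/2\}$. ∎

### A.2 Proofs for the Lower Bound

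We first work in a block of $k$ coordinates, where $k$ exceeds a large absolute constant. Let $\mu$ be a probability measure on $\mathbb R^k$. A *local field* is a jointly measurable random function $U:\mathbb R^k\to[-1,1]$, together with a measurable symmetric relation $\sim$. We require that $U(x_1),\dots,U(x_N)$ be independent whenever no two of the points are related. Define
$$\rho=\mu^{\otimes2}\{x\sim x'\},\qquad v=\int\operatorname{Var}U(x)\,d\mu(x),\qquad T=\int e^{-U}d\mu,$$
and
$$d\mu_U=\frac{e^{-U}}{T}\,d\mu,\qquad d\bar\mu=\frac{\mathbb Ee^{-U}}{\mathbb ET}\,d\mu.$$

**Lemma 3.** *For a local field $U$ and an independent copy $U'$,*
$$\mathrm{TV}\big(\mathbb E\mu_U^{\otimes N},\bar\mu^{\otimes N}\big)\le CN\sqrt\rho,\qquad \mathbb E\int\sqrt{d\mu_U\,d\mu_{U'}}\le1-cv+C\sqrt\rho .$$

*Proof.* We have $e^{-1}\le T\le e$ and $\operatorname{Var}T\le e^2\rho$. Let $E$ be a set of $N$-tuples that contain no related pair. By independence,
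$$\bar\mu^{\otimes N}(E)=\mathbb E\big[(T/\mathbb ET)^N\mu_U^{\otimes N}(E)\big].$$
Therefore
$$\mathbb E\mu_U^{\otimes N}(E)-\bar\mu^{\otimes N}(E)\le\mathbb E\big(1-(T/\mathbb ET)^N\big)_+\le N\,\mathbb E|1-T/\mathbb ET|\le e^2N\sqrt\rho.$$
Since $\mu_U\le e^2\mu$, the tuples that contain a related pair have $\mu_U^{\otimes N}$-probability at most $e^4N^2\rho$. Total variation is at most $1$, so the first bound follows.

The affinity equals $(TT')^{-1/2}\int e^{-(U+U')/2}d\mu$. Replacing $\sqrt{TT'}$ by $\mathbb ET$ changes its expectation by at most $C\sqrt\rho$. After this replacement, the expectation is
$$\frac1{\mathbb ET}\int\big(\mathbb Ee^{-U/2}\big)^2d\mu=1-\frac1{\mathbb ET}\int\operatorname{Var}\big(e^{-U/2}\big)\,d\mu\le1-cv.\qquad∎$$

We need one local field for each class of clusters.

**Lemma 4.** *There are $\mu$ and a local field with $\rho\le Ce^{-ck}$ and $v\ge c$, such that $\mu_U$ always has density proportional to $\exp(-|x|^2/2-F(x))$ for a convex, $\sqrt k$-Lipschitz function $F$.*

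*Proof.* Let $\mathcal B$ be a maximal symmetric subset of the sphere of radius $\sqrt k$ with pairwise distances at least $\sqrt k$. Distinct elements satisfy $b\cdot b'\le k/2$. By maximality,
$$W(x):=\max_{b\in\mathcal B}b\cdot x\ \ge\ \sqrt k\,|x|/2.$$
Let $\mu$ have density proportional to $\exp(-|x|^2/2-W(x))$. It is even and $1$-concentrated. Put $\epsilon=1/20$, let the $\omega_b$ be independent and uniform on $\{0,\epsilon\}$, and define
$$U(x)=\max_{b\in\mathcal B}(b\cdot x+\omega_b)-W(x)\in[0,\epsilon].$$
Then $F=W+U$ is convex and $\sqrt k$-Lipschitz. Let $C_b=\{x:b\cdot x>W(x)-\epsilon\}$. The value $U(x)$ depends only on those $\omega_b$ for which $x\in C_b$. We declare two points related if they lie in a common $C_b$. Then $U$ is a local field, and $\rho\le\sum_b\mu(C_b)^2$.

*Each cell is small.* For $X\sim\mu$, integration by parts gives $k=\mathbb E|X|^2+\mathbb EW(X)$. Also $\operatorname{Var}|X|\le1$ and $0\le W(x)\le\sqrt k|x|$. For $k\ge4$, these imply
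$$\sqrt k/2\le\mathbb E|X|\le\sqrt k.$$
The function $b\cdot x/\sqrt k-|x|/2$ is $3/2$-Lipschitz, has mean at most $-\sqrt k/4$, and exceeds $-\epsilon/\sqrt k$ on $C_b$. By concentration, $\mu(C_b)\le e^{-ck}$.

*The cells overlap little.* If $x\in C_b$ and $y=x+2\epsilon b/k$, then $(b-b')\cdot y>0$ for all $b'\ne b$. The translated cells $C_b+2\epsilon b/k$ are therefore disjoint. By convexity of the potential, the density of $\mu$ at $x$ is at most $\exp(2\epsilon(1+|y|/\sqrt k))$ times its density at $y$. Hence
$$\sum_b\mu(C_b)\le\mathbb E\exp\big(2\epsilon(1+|X|/\sqrt k)\big)\le e^{4\epsilon+2\epsilon^2}\le\frac32 .$$

It follows that $\rho\le\frac32e^{-ck}$. The cells cover $\mathbb R^k$, so the points that lie in exactly one cell have measure at least $1/2$. At such a point $U(x)=\omega_b$, and so $v\ge\epsilon^2/8$. ∎

**Lemma 5.** *For $\mu=N(0,I_k/2)$ there is a local field with $\rho\le e^{-ck}$, $v\ge c/(k\log k)$ and $\bar\mu=\mu$. With probability at least $1-e^{-k}$, it is smooth and satisfies $|\nabla U|\le1$ and $\|\nabla^2U\|_{\rm op}\le1$ everywhere.*

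*Proof.* Let $\chi$ be a smooth even function on $\mathbb R/4\mathbb Z$, supported in $[-1/2,1/2]$, with $\int\chi^2=1$. Convolve white noise on $(\mathbb R/4\mathbb Z)^k$ with $\prod_i\chi(x_i)$. This gives a smooth, periodic, stationary Gaussian field $\Gamma$ of unit variance.

Declare $x\sim x'$ if $\operatorname{dist}(x_i-x_i',4\mathbb Z)\le1$ for every $i$. The values of $\Gamma$ at pairwise unrelated points are independent. Since $\mu$ is a product measure, $\rho\le e^{-ck}$.

The covariance of $\Gamma$ is $\mathbb E\cos(\zeta\cdot(x-x'))$, where $\zeta$ has independent symmetric coordinates with a fixed law and finite moments of all orders. For unit vectors $\theta$ we have $\mathbb E(\zeta\cdot\theta)^6\le C$. By Hölder's inequality, every derivative of $\Gamma$ of order at most three along unit directions has variance at most $C$.

Consider the processes $\Gamma(x)$, $\partial_\theta\Gamma(x)$ and $\partial_\theta^2\Gamma(x)$, indexed by $(x,\theta)\in[0,4]^k\times S^{k-1}$. They have bounded variances, and their $L^2$ increments are at most $C(|x-x'|+|\theta-\theta'|)$. For $t\le1$, the index set has a $t$-net of size at most $(C\sqrt k/t)^{2k}$. By Dudley's entropy bound and Gaussian concentration, all three processes are smaller than $C_1\sqrt{k\log k}$ in absolute value with probability at least $1-e^{-k}$.

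Let $U$ be $\Gamma/(C_1\sqrt{k\log k})$, clipped to $[-1,1]$. No clipping occurs on the event just described. The law of $U(x)$ does not depend on $x$, and its variance is at least $c/(k\log k)$. ∎

**Proof of Theorem 1.**

*The prior.* Let $k=\lfloor c_1t_r\rfloor$, where $c_1$ is a small constant fixed below. The constant $c$ in the theorem is chosen afterwards. If it is small enough, the hypothesis on $n+m$ ensures that $k$ exceeds any prescribed constant, that $k\ge2\log d$, and that
$$N\sqrt\rho\le C/d^2,\qquad N:=n+m+2.\tag{5}$$

Use Lemma 4 if $r=1$ and Lemma 5 if $r=2$. Define $P_+$ and $P_-$ independently. Each is a product of $\lfloor d/k\rfloor$ independent copies of $\mu_U$, with $N(0,1/2)$ factors in the remaining coordinates. Let $p_\pm$ be their densities, and put
$$P=\frac{P_++P_-}2,\qquad w=\frac{p_+-p_-}{p_++p_-},\qquad f(z|x)=1+\frac12w(x)\phi_2(z).$$
Outside an event of probability at most $2de^{-k}\le2/d$, we have $p_\pm\in\mathcal C_r$ and $|\nabla\log(p_+/p_-)|\le2\sqrt d$.

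*Separation.* Let $H=\int\sqrt{p_+p_-}$. Affinities multiply over blocks. Since $\sqrt\rho$ is negligible compared with $v$, Lemma 3 gives $\mathbb EH\le\exp(-c'vd/k)$ for an absolute constant $c'>0$. In both cases, choosing $c_1$ small makes this at most $e^{-5B}$. By Markov's inequality, $H\le e^{-4B}$ with probability at least $1-1/d$.

Let $\mathcal E$ be the event that this bound and the preceding properties of $p_\pm$ all hold. Then $\mathbb P(\mathcal E^c)\le3/d$.

We always have $\int w\,dP=0$ and
$$1-\|w\|^2=\int\frac{2p_+p_-}{p_++p_-}\le H.$$
On $\mathcal E$ we have $|\nabla w|\le\sqrt d\,(1-w^2)$, so $\mathcal J(w)\le dH\le e^{-3B}$. Thus $\nu_1^2\le e^{-B}$, and Assumptions 1–4 hold. By Lemma 2, the component of $w$ orthogonal to $\psi_1$ has squared norm at most $\mathcal J(w)$. Hence
$$\min_\pm\|w\pm\psi_1\|\le C/d\quad\text{on }\mathcal E.\tag{6}$$

*Indistinguishability.* Draw a pool of $N$ points from each of $P_+$ and $P_-$, and draw independent uniform signs $S_1,\dots,S_N$. Let $X_i$ be the $i$th point of pool $S_i$, and draw $Z_i$ from the density $1+S_i\phi_2/2$. Given $P_\pm$, we have $\mathbb E[S_i|X_i]=w(X_i)$, so these pairs follow the model $(P,f)$. The first $n+m$ indices supply the data. Denote the covariates and signs at the last two indices by $(X,S)$ and $(X',S')$.

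Average over the prior, and apply Lemma 3 and (5) in each block. The law of the two pools is within $C/d$ in total variation of a law under which all $2N$ points are i.i.d. Under that law, $S$ and $S'$ are independent of the data and of $X,X'$. Therefore every data-dependent function $g$ with values in $[-1,1]$ satisfies
$$\mathbb E\Big(\int gw\,dP\Big)^2=\mathbb E\big[SS'g(X)g(X')\big]\le C/d.$$
It follows that
$$\mathbb E\min_\pm\|g\pm w\|^2\ge\mathbb E\|w\|^2-2\,\mathbb E\Big|\int gw\,dP\Big|\ge1-C/\sqrt d.\tag{7}$$
The loss in (7) is at most $4$. So (7) remains true, with a larger $C$, when the prior is conditioned on $\mathcal E$.

*Conclusion.* Clipping a function to $[-1,1]$ does not increase its distance to $\pm w$. For the first claim, apply (7) to the clipped version of $\tilde\psi$ and use (6). For the second, apply (7) to the clipped version $g$ of $2\int\tilde f(z|\cdot)\phi_2(z)\,dz$. Bessel's inequality gives $L(\tilde f,f)\ge\frac14\|g-w\|^2$. The last claim follows from the total variation bound above, since $\bar\mu=\mu$ in Lemma 5 and $\mathbb P(\mathcal E^c)\le3/d$. ∎

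### A.3 Proofs for the Spectral Series Estimator

We first bound how much noise can increase the probability of a rare event. This is the source of the exponent $1/r$.

**Lemma 6.** *If $p\in\mathcal C_r$ and $0<s\le c$, then $\int p_s^2/p\le\exp(Cs^rd)$.*

*Proof.* Let $r=1$. Convexity of $V$ gives $p_s(x)\le p(x)\exp(s|\nabla V(x)|^2/2)$ almost everywhere. The claim follows from the growth condition and Lemma 1.

Let $r=2$. We use a change of variables in the manner of Ramer (1974). For $V_t=-\log p_t$,
$$\nabla V_t(y)=\mathbb E_{t,y}\nabla V(X),\qquad \nabla^2V_t(y)=\mathbb E_{t,y}\nabla^2V(X)-\operatorname{Cov}_{t,y}\nabla V(X).$$
By Lemma 1 and log-concavity of $p_t$, we get $|\nabla V_t(y)|\le C(\sqrt d+|y|)$ and $0\preceq\nabla^2V_t\preceq\kappa I_d$.

The heat equation is the continuity equation for the velocity field $\frac12\nabla V_t$. Running its flow backwards from time $s$ to time $0$ gives a diffeomorphism $y\mapsto y+b(y)$ that carries $p_s$ to $p$. By Grönwall's inequality,
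$$\|\nabla b\|_{\rm op}\le Cs,\qquad |b(y)|\le Cs(\sqrt d+|y|).$$
For $0\le\lambda\le4$, define
$$F_\lambda(y)=V(y)-V(y+\lambda b(y))+\log\det(I_d+\lambda\nabla b(y)).$$
Then $F_0=0$ and $e^{F_1}=p_s/p$. For small $s$, each map $y\mapsto y+\lambda b(y)$ is a diffeomorphism, so $\int e^{F_\lambda}p=1$. Moreover,
$$|\partial_\lambda^2F_\lambda|\le\kappa|b|^2+4d\|\nabla b\|_{\rm op}^2\le Cs^2(d+|y|^2).$$
Taylor's formula gives $4F_1\le F_4+Cs^2(d+|y|^2)$. By Cauchy–Schwarz and Lemma 1,
$$\int e^{2F_1}p\le\Big(\int e^{F_4}p\Big)^{1/2}\Big(\int e^{Cs^2(d+|y|^2)}p\Big)^{1/2}\le e^{Cs^2d}.\qquad∎$$

Next we bound the size of $\mathcal N$. This is an auxiliary statement about single smoothed clusters, for which we claim no priority. For $p\in\mathcal C_1$, put
$$u^p_t(y)=\log\frac{p_t(y)}{\gamma_t(y)}=\log\int e^{(y\cdot x-|x|^2/2)/t}\,p(x)\,dx,\qquad \varrho(t)=\int_t^\infty\frac{\sqrt{1+t'}}{t'^2}\,dt'.$$
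Note that $\varrho(s)\le3/s$ for $s\le1$.

**Lemma 7.** *With $R=R_t(y)$, we have*
$$|\nabla u^p_t(y)|\le R/t,\qquad|\partial_tu^p_t(y)|\le2R^2|\varrho'(t)|,\qquad|u^p_t(y)|\le2R^2\varrho(t).$$
*For $i\ge2$, we have $|\nabla^iu_t^p(y)|\le\sqrt d\,(i-1)!\,t^{-i/2}$.*

*Proof.* Differentiation gives $\nabla u_t^p=\mathbb E_{t,y}X/t$ and $\partial_tu_t^p=-\mathbb E_{t,y}[y\cdot X-|X|^2/2]/t^2$. The first two bounds follow from Lemma 1 and $|y|\le R\sqrt{1+t}$. The third follows by integrating in $t$, since $R_t(y)$ decreases and $u_t^p(y)\to0$ as $t\to\infty$.

For the last bound, define
$$\Lambda(\theta)=\log\mathbb E_{t,y}e^{\theta\cdot X}=u_t^p(y+t\theta)-u_t^p(y),\qquad A_i(x)=\nabla_\theta^i\,e^{\theta\cdot x-\Lambda(\theta)}\big|_{\theta=0}.$$
Then $A_0=1$, and $\mathbb E_{t,y}A_i=0$ for $i\ge1$. For a symmetric $i$-tensor $Q$ with slices $Q_1,\dots,Q_d$, we have $\partial_l\langle Q,A_i\rangle=i\langle Q_l,A_{i-1}\rangle$. Applying the Poincaré inequality $i$ times yields
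$$\mathbb E_{t,y}\langle Q,A_i\rangle^2\le(i!)^2\,t^i\,|Q|^2.$$
Take $Q=\partial_l\nabla^i\Lambda(0)=\operatorname{Cov}_{t,y}(X_l,A_i)$. Since $\operatorname{Var}_{t,y}X_l\le t$, Cauchy–Schwarz gives $|Q|\le i!\,t^{(i+1)/2}$. Sum the squares over $l$, and use $\nabla^{i+1}u_t^p(y)=t^{-i-1}\nabla^{i+1}\Lambda(0)$. ∎

**Lemma 8.** *Let $s\le1$, $t\ge s$, $0<\xi\le1/2$ and $q\in\mathcal C_1$, and put $\ell=\log(d/(s\xi))$. Then $\mathcal C_1$ can be partitioned into at most $\exp\exp(Cs^{-1}\ell^2\log d)$ sets, such that any $p,p'$ in the same set satisfy $\|u_t^p-u_t^{p'}\|_{L^2(q_t)}\le\xi$.*

*Proof.* In this proof, $\|\cdot\|$ is the norm of $L^2(q_t)$. Choose an integer $2\le j\le C\ell$ with $2\sqrt d\,2^{-j}\le\xi/2$. Put $J=\lceil8j^2/s\rceil$ and $\varepsilon^2=(1+t)/(J+1)$. Since $(1+t)s\le2t$, we have $\varepsilon\le\sqrt t/(2j)$.

Let $\mathcal T$ be a $\sqrt{1+t}$-Lipschitz map that carries $N(0,I_d)$ to $q_t$. Let $\mathsf Hu$ list the orthonormal Hermite coefficients of $u\circ\mathcal T$ up to degree $J$. The Hermite expansion gives
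$$|\mathsf Hu|^2\le\|u\|^2\le|\mathsf Hu|^2+\varepsilon^2\|\nabla u\|^2.$$
Applying this to each partial derivative in turn, we obtain
$$\|u\|^2\le|\Phi u|^2+\varepsilon^{2j}\|\nabla^ju\|^2,\qquad\Phi u:=\big(\varepsilon^i\,\mathsf H\nabla^iu\big)_{0\le i<j}.\tag{8}$$
The linear map $\Phi$ takes values in a space of dimension $N_0\le j\,d^j(d+1)^J$.

By Lemma 7, $\varepsilon^i\|\nabla^iu_t^p\|\le\sqrt d\,2^{-i}$ for $2\le i\le j$. Lemma 1 gives $\|R_t^2\|\le Cd$, so Lemma 7 also bounds the terms $i=0,1$ by $Cd/s$. Hence $|\Phi u_t^p|\le Cd/s$.

Partition the ball of this radius into at most $(Cd/(s\xi))^{N_0}$ sets of diameter at most $\xi/2$. Group the densities $p$ according to the set that contains $\Phi u_t^p$, and apply (8) to $u_t^p-u_t^{p'}$. ∎

Lemma 8 controls a density only where the reference $q_t$ has mass. To obtain a suitable reference, we lower the noise level gradually and update $q$ at each step.

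**Proposition 1.** *For $s\le1$ and $\eta\le1/2$,*
$$\log|\mathcal N|\le\exp\Big(\frac Cs\,\log^2\!\Big(\frac d{s\eta}\Big)\log d\Big).$$

*Proof.* Let $X\sim p\in\mathcal C_1$ and $Y_t=X+\sqrt t\,G$. By Lemma 1, there is $R^2=Cd/\eta$, not depending on $p$, such that the event
$$\Omega=\big\{(2+\kappa^2)d+|X|^2+|G|^2\le R^2\big\}$$
has probability at least $1-\eta/3$. On $\Omega$ we have $R_t(Y_t)\le R$ for all $t$. By Lemma 7, every $q\in\mathcal C_1$ then satisfies
$$\Big|\frac d{dt}u_t^q(Y_t)\Big|\le3R^2|\varrho'(t)|,\qquad \lim_{t\to\infty}u_t^q(Y_t)=0.$$
We can therefore fix levels $\infty=s_0>s_1>\dots>s_M=s$, with $M\le36R^2/s+1$, such that on $\Omega$ every $u_t^q(Y_t)$ changes by at most $1/4$ between consecutive levels.

Set $\xi^2=\eta^3/(27eM)$. We build a tree of subsets of $\mathcal C_1$, in which each node has one of its members as a representative. The root is $\mathcal C_1$. A node at depth $i-1$ with representative $q$ is split by Lemma 8, applied with this $q$ and $t=s_i$. The number of leaves at depth $M$ satisfies the claimed bound. It remains to show that their representatives form a net.

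Let $q^i$ be the representative of the node at depth $i$ that contains $p$. Let $\mathcal E_0$ be the sure event, and put
$$\mathcal E_i=\big\{|u^p_{s_i}-u^{q^i}_{s_i}|(Y_{s_i})\le\eta/3\big\}.$$
On $\Omega\cap\mathcal E_{i-1}$ we have $|u^p_{s_i}-u^{q^{i-1}}_{s_i}|(Y_{s_i})\le1$. Thus $Y_{s_i}$, which has density $p_{s_i}$, lies in the set where $p_{s_i}\le e\,q^{i-1}_{s_i}$. By Chebyshev's inequality and Lemma 8,
$$\mathbb P(\Omega\cap\mathcal E_{i-1}\cap\mathcal E_i^c)\le\frac{9e}{\eta^2}\int\big(u^p_{s_i}-u^{q^i}_{s_i}\big)^2\,q^{i-1}_{s_i}\le\frac\eta{3M}.$$
Summing over $i$ gives $\mathbb P(\mathcal E_M^c)\le2\eta/3$. Hence
$$\mathrm{TV}(p_s,q_s^M)=\mathbb E\Big(1-\frac{q^M_s(Y_s)}{p_s(Y_s)}\Big)_+\le\eta.\qquad∎$$

**Proof of Theorem 2.** Note that $K\le d$ and $1/s\le Cd$. In bounds of the form $d^C\eta$ below, $C$ does not depend on $A$. We first choose $A$ large enough that all these bounds are at most $\delta/(4d^2)$. We then choose the constant $C$ in the statement of the theorem.

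*Some tuple recovers the clusters.* Let $p^a$ be the density of $P_a$. Choose the constant in $s$ so that Lemma 6 gives $\int(p^a_s)^2/p^a\le e^{B/2}$. By Lemma 2 and Cauchy–Schwarz, for $a\ne a'$,
$$\int\min(p_s^a,p_s^{a'})\le\int_{E_a^c}p_s^a+\int_{E_a}p_s^{a'}\le2\sqrt{8d}\,e^{-B/4}\le\eta .$$
Choose $q^a\in\mathcal N$ with $\mathrm{TV}(p^a_s,q^a_s)\le\eta$, and let $h^*$ be the corresponding partition (1). Then
$$1-\int h_a^*\,dP_a\le\eta+\sum_{a'\ne a}\int\min(q^a_s,q_s^{a'})\le4d\eta.$$
If $S$ is the cluster label of $X\sim P$, it follows that
$$\mathbb E\sum_a\big|h_a^*(X)-\mathbf 1\{S=a\}\big|\le8d\eta.$$

Each function (1) is the Gaussian convolution of an indicator $\mathbf 1_E$, so $\nabla h_a(x)=s^{-1/2}\operatorname{Cov}(\mathbf 1_E(x+\sqrt sG),G)$. This gives $|\nabla h_a|^2\le h_a(1-h_a)/s$. Hence $\mathcal J(h^*)\le8d\eta/s$.

For $b\in\mathbb R^K$ with $b_K=0$, we have $\operatorname{Var}(b_S)\ge\pi_K\sum_a\pi_ab_a^2\ge|b|^2/d^2$. Consequently,
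$$\operatorname{Cov}_P(h^*)\succeq(d^{-2}-d^C\eta)I_{K-1}.$$

*The selected tuple recovers the basis.* As the tuple ranges over $\mathcal N^K$, there are at most $3K^2|\mathcal N|^K$ functions of the form $h_a$, $h_ah_{a'}$ or $s|\nabla h_a|^2$. All take values in $[0,1]$. By Proposition 1, the hypothesis on $m$ implies
$$m\ge\eta^{-2}\log\big(6K^2|\mathcal N|^K/\delta\big).$$
By Hoeffding's inequality, with probability at least $1-\delta$ all their empirical means are within $\eta$ of their expectations. We work on this event.

Then $h^*$ is feasible. The selected $h$ therefore has $\mathcal J(h)\le\mathcal J(h^*)+2K\eta/s\le d^C\eta$. Since $\|\hat\Sigma_h^{-1}\|_{\rm op}\le2d^2$,
$$|\mathbb E_P\hat\psi|+|\operatorname{Cov}_P\hat\psi-I_{K-1}|+\mathcal J(\hat\psi)\le d^C\eta .$$
Write $\hat\psi=\mathbb E_P\hat\psi+Q\psi+g$, where the coordinates of $g$ are orthogonal to $\psi_0,\dots,\psi_{K-1}$. Lemma 2 gives $\|g\|^2\le\mathcal J(\hat\psi)$, and so $|QQ^\top-I_{K-1}|\le d^C\eta$. The orthogonal polar factor $O$ of $Q$ satisfies $|Q-O|\le|QQ^\top-I_{K-1}|$. Therefore
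$$D(\hat\psi,\psi)\le\|\hat\psi-O\psi\|^2\le d^C\eta\le\delta.$$

*Bias and variance.* Let $\hat\Psi,\Psi:\mathbb R^K\to L^2(P)$ be the linear maps with columns $(1,\hat\psi)$ and $(1,O\psi)$. Then $\Psi\Psi^*$ is the projection onto the first $K$ eigenfunctions, and $\|\hat\Psi-\Psi\|_{\rm op}\le\sqrt\delta$. Hence
$$\|\hat\Psi\|_{\rm op}\le2,\qquad\|\hat\Psi\hat\Psi^*-\Psi\Psi^*\|_{\rm op}\le3\sqrt\delta.$$

Given the unlabeled sample, the function $\hat f_i=\sum_j\hat\beta_{i,j}\hat\psi_j$ has mean $\hat\Psi\hat\Psi^*f_i$. By Lemma 2, its squared bias is at most $2\mathcal J(f_i)+18\delta\|f_i\|^2$. Since $\phi_i^2\le2$, its variance is at most
$$4\cdot\frac2n\sum_j\|\hat\psi_j\|^2\le\frac{32K}n.$$
Sum over $i\le I$ and add $\sum_{i>I}\|f_i\|^2\le c_zI^{-2\beta}$. This gives (4). ∎

**Proof of Corollary 1.** The lower bounds follow from Theorem 1. For $K=2$, the estimator (2) always satisfies $|\hat\psi_1|\le\sqrt2\,d$, and so $D\le4d^2$. Theorem 2 with $\delta=1/(10d^2)$ then gives $\mathbb ED\le\delta+4d^2\delta\le1/2$. ∎

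## References

Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.

Chaubet, Y. and Divol, V. (2025). Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694.

Coifman, R. R. and Lafon, S. (2006). Diffusion maps. *Appl. Comput. Harmon. Anal.* 21.

Eldan, R. (2011). A polynomial number of random points does not determine the volume of a convex body. *Discrete Comput. Geom.* 46.

García Trillos, N., Li, C. and Venkatraman, R. (2025). Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171.

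*Gaussian-rate polynomial approximation for strongly log-concave measures.* arXiv:2612.44755.

Green, A., Balakrishnan, S. and Tibshirani, R. J. (2021). Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394.

Izbicki, R. and Lee, A. B. (2016). Nonparametric conditional density estimation in a high-dimensional regression setting (with appendix). *J. Comput. Graph. Statist.* 25.

Kannan, R., Salmasian, H. and Vempala, S. (2008). The spectral method for general mixture models. *SIAM J. Comput.* 38.

Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354.

Klivans, A., O'Donnell, R. and Servedio, R. (2008). Learning geometric concepts via Gaussian surface area. *Proc. FOCS*.

Koehler, F., Lee, H. and Vuong, T.-D. (2024). Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.

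Kothari, P. K. and Steinhardt, J. (2017). Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465.

Milman, E. (2018). Spectral estimates, contractions and hypercontractivity. *J. Spectr. Theory* 8.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15.

Rigollet, P. (2007). Generalization error bounds in semi-supervised classification under the cluster assumption. *J. Mach. Learn. Res.* 8.

Schiebinger, G., Wainwright, M. J. and Yu, B. (2015). The geometry of kernelized spectral clustering. *Ann. Statist.* 43.

Singh, A., Nowak, R. and Zhu, X. (2008). Unlabeled data: now it helps, now it doesn't. *Advances in Neural Information Processing Systems* 21.
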